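# The Effective Sample Size of a Dependency Graph: Minimax Rates for PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of binary classification from $n$ examples with dependency graph $G$. Existing bounds credit such a sample with at most $\alpha(G)$ independent examples, where $\alpha$ is the independence number. We show that its true value can be much larger, and that it differs between realizable and agnostic learning. For every class of VC dimension $d\ge2$, the realizable minimax risk is of order $d/\alpha^*(G)$, where $\alpha^*$ is the fractional clique cover number. The agnostic minimax risk is at most of order $\sqrt{d/\vartheta(G)}$, where $\vartheta$ is the Lovász number, and halfspaces attain this rate. Both results hold up to universal constants on every graph whose maximum degree $\Delta$ satisfies $n\ge d(\Delta+1)^9$. Some polynomial condition of this kind is necessary. On sparse triangle-free graphs, dependence therefore costs a realizable learner only a constant factor, while it can cost an agnostic learner a factor $\sqrt\Delta$ in sample size.

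**Keywords:** PAC learning, dependency graphs, minimax risk, Lovász number, bagging

## 1 Introduction

A dependency graph records which training examples may be dependent: two groups of examples with no edge between them are independent. How many independent examples is such a sample worth? The standard analysis colours the graph and gives the answer $n/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number (Janson, 2004; Usunier et al., 2005). Training on a largest independent set improves this to $\alpha(G)$. Abélès, Clerico and Neu (2024), in a model that includes dependency graphs, raise the tightness of chromatic bounds. They note that weighting all examples equally can be very wasteful, and leave the question open.

The obstacle is that optimal learners for independent data rely on exchangeability (Haussler et al., 1994) or on independent subsamples (Hanneke, 2016). A graph-dependent sample is not exchangeable, and on a good expander any two large subsamples are joined by an edge. One can make a held-out example independent of the training data by deleting a *guard band* around it. But charging each deleted point at the leave-one-out rate loses a factor of the degree, just as colouring does.

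We show that, for a suitable vote of consistent hypotheses, the guard band costs only a constant factor and a second-order remainder. The argument has two parts.

- **(a) A deterministic leave-one-out bound.** On every realizable sample, the points on which a constant fraction of the vote errs, when that point is held out, have total weight $O(d)$ (Lemma 1).
- **(b) A product remainder for the guard band.** Mistakes in a neighbourhood either form a clique, which has weight at most one, or include two independent points. The second event has probability of the order of the *square* of the error rate (Lemma 2).

In the agnostic case mistakes are not rare, and (b) gives no gain. Covariances then determine the risk, and the relevant parameter is the Lovász number (Lemma 3).

> **Scope of the results**
> - **Covered:** every joint law with identical marginals and a known dependency graph.
> - **Proved:** matching bounds on the expected risk for each graph satisfying A3, and for fixed finite classes on every graph.
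> - **Not proved:** the best exponent in A3, or the optimal dependence on a confidence level.

**Related work.** Chromatic bounds are known for Rademacher complexity (Usunier et al., 2005) and PAC-Bayes (Ralaivola et al., 2010). Zhang et al. (2019) treat stable algorithms, and Zhang and Amini (2024) survey the area. To our knowledge, no earlier bound for VC classes on general dependency graphs has an effective sample size of larger order than $\alpha(G)$.

The closest work is Wang, Guo and Ramon (2017). They assume that examples are built from independent latent variables shared in a known pattern. They weight the examples by a linear program and obtain a fractional matching number as the effective sample size. We use their weighting idea, but a dependency graph need not arise from such latent variables.

Deleting the neighbours of a held-out point goes back to $h$-block cross-validation (Burman et al., 1994). We take the term guard band from the cross-fitting scheme of Koukorinis and Silva (2026). Larsen (2023) proved that bagging is optimal for independent data, and Lemma 1 is a weighted, finite-population form of an argument of Aden-Ali et al. (2024).

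**Contributions.**

- The realizable minimax risk is $\Theta(d/\alpha^*(G))$ for every class, with no logarithmic factor (Theorem 1(i)).
- The worst agnostic minimax risk over classes of VC dimension $d$ is $\Theta(\sqrt{d/\vartheta(G)})$ (Theorem 1(ii)).
- Examples separate the parameters, show that VC dimension does not determine the agnostic rate, and show that a degree condition is needed (Section 5).

## 2 Setup and Learning Targets

### 2.1 Data and Minimax Risks

Let $G$ be a graph on a set $V$ of $n$ vertices. For $B\subseteq V$, let $N[B]$ consist of $B$ and its neighbours, and let $N^2[B]=N[N[B]]$. Put $D=\max_v|N[v]|=\Delta+1$, so that $|N^2[v]|\le D^2$.

**A1 (Graph dependence).** Each $Z_v=(X_v,Y_v)\in\mathcal X\times\{\pm1\}$ has the same law $P$. The families $Z_B$ and $Z_{B'}$ are independent whenever $B'\cap N[B]=\emptyset$.

In particular, an independent set of $G$ indexes an i.i.d. sample.

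**A2 (Hypothesis class).** $\mathcal H$ is a countable class of measurable classifiers with VC dimension $2\le d<\infty$.

Write $\mathrm{err}(h)=P(h(X)\ne Y)$, and let $M(h)=\{v\in V:h(X_v)\ne Y_v\}$ be the set of mistakes of $h$ on the sample. A learner knows $G$ and $\mathcal H$, and may be randomised and improper. Define

$$
\mathcal R_{\rm real}(\mathcal H,G)=\inf_{\hat h}\sup\ \mathbb E\,\mathrm{err}(\hat h),\qquad
\mathcal R_{\rm agn}(\mathcal H,G)=\inf_{\hat h}\sup\Big\{\mathbb E\,\mathrm{err}(\hat h)-\inf_{h\in\mathcal H}\mathrm{err}(h)\Big\}.
$$

Both suprema range over joint laws satisfying A1. The first is restricted to laws under which some $h\in\mathcal H$ has zero error. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ hide only universal constants.

### 2.2 Graph Parameters

| Parameter | Name | Role |
|---|---|---|
| $\alpha$ | Independence number | Sample size after discarding dependent points |
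| $\vartheta$ | Lovász number | Agnostic effective sample size |
| $\alpha^*$ | Fractional clique cover number | Realizable effective sample size |

For weights $w$, write $w(B)=\sum_{v\in B}w_v$. Then

$$
\alpha^*=\max\{w(V):\ w\ge0,\ w(K)\le1\text{ for every clique }K\}. \tag{1}
$$

By duality, $\alpha^*$ is also the least total weight $\sum_K y_K$ of a fractional cover of $V$ by cliques.

An *orthonormal representation* of $G$ is a family of unit vectors $(u_v)$ in which distinct non-adjacent vertices receive orthogonal vectors. Lovász (1979, definition and Theorem 5) gives

$$
\vartheta=\min_{(u_v),\,c}\ \max_v\frac1{\langle c,u_v\rangle^2}
=\max_{(b_v),\,b}\ \sum_v\langle b,b_v\rangle^2. \tag{2}
$$

Here $(u_v)$ represents $G$, $(b_v)$ represents its complement, and $c,b$ are unit vectors. Greedy colouring splits $V$ into at most $D$ independent sets. Together with Lovász's inequalities, this gives

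$$
n/D\le n/\chi_f\le\alpha\le\vartheta\le\alpha^*. \tag{3}
$$

### 2.3 Degree Assumption

**A3 (Sparsity).** $n\ge dD^9$.

## 3 The Learners

### 3.1 Guard Bands and First Consistent Hypotheses

Fix an enumeration of $\mathcal H$. For a realizable sample and $S\subseteq V$, let $h_S$ be the first hypothesis with no mistake on $S$. This rule has the persistence property

$$
S\subseteq S',\quad M(h_S)\cap S'=\emptyset\quad\Longrightarrow\quad h_{S'}=h_S. \tag{4}
$$

For $B\subseteq V$, let $U(B)=V\setminus N^2[B]$ be the set left after deleting a guard band of radius two around $B$. A hypothesis trained inside $U(B)$ is independent of $Z_{N[B]}$.

### 3.2 Algorithm

Let $w$ attain (1). Note that $0\le w_v\le1$.

> **Algorithm 1: Guarded bagging**
> 1. Draw a vertex $v$ with probability $w_v/\alpha^*$. Independently, draw a set $A$ that contains each vertex $u$ independently with probability $w_u/(2D^2)$. Repeat both draws until $v\in U(A)$.
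> 2. Let $T$ be a random set that contains each vertex $u$ independently with probability $w_u/4$.
> 3. Output the vote $\hat h_{A,v}(x)=\operatorname{sign}\mathbb E_T\big[h_{T\cap U(A\cup\{v\})}(x)\big]$, with ties broken towards $+1$.

The extra guard bands around $A$ make the band around $v$ one among many, so that mistakes inside it can be bounded by averaging. A union bound gives

$$
\mathbb P(u\in U(A))\ge\tfrac12\quad\text{for every }u\in V. \tag{5}
$$

### 3.3 Lovász-Weighted Risk Minimisation

For agnostic learning, take a maximiser in (2) and put $\omega_v=\langle b,b_v\rangle^2$. Then $0\le\omega_v\le1$ and $\omega(V)=\vartheta$. The learner outputs any $h\in\mathcal H$ that minimises $\omega(M(h))$.

## 4 Theory

### 4.1 Main Result

**Theorem 1 (Minimax rates).** *Assume A1–A3.*

*(i) Realizable learning. For every $\mathcal H$,*
$$
\frac{d}{32\,\alpha^*(G)}\le\mathcal R_{\rm real}(\mathcal H,G)\le\frac{Cd}{\alpha^*(G)}.
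$$

*(ii) Agnostic learning. For every $\mathcal H$,*
$$
\mathcal R_{\rm agn}(\mathcal H,G)\le C\sqrt{\frac d{\vartheta(G)}}.
$$
*For the homogeneous halfspaces of $\mathbb R^d$ with rational normals, $\mathcal R_{\rm agn}\ge\frac1{40}\sqrt{d/\vartheta(G)}$.*

The learners of Section 3 attain the upper bounds. The proof combines three lemmas with two lower-bound constructions.

**Corollary 2 (Cliques replace colours).** *Assume A1–A3. If $G$ has no clique with more than $k$ vertices, then $\mathcal R_{\rm real}\lesssim kd/n$. If $G$ is triangle-free, then $\mathcal R_{\rm real}\asymp d/n$.*

*Proof.* The weights $w_v=1/k$ are feasible in (1), so $n/k\le\alpha^*\le n$. ∎

For a fixed finite class, the same two parameters govern the risk on every graph.

**Proposition 3 (Finite classes).** *Assume A1 and A2, and let $\mathcal H$ be finite. For every graph $G$,*
$$
\frac1{16\,\alpha^*}\le\mathcal R_{\rm real}\le\frac{|\mathcal H|}{\alpha^*},\qquad
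\frac1{10\sqrt\vartheta}\le\mathcal R_{\rm agn}\le\sqrt{\frac{|\mathcal H|}\vartheta}.
$$

The proof is in Appendix A.3.

### 4.2 Preliminaries

Let $L=\log(en/d)$. Let $\mathcal F$ be the class of losses $(x,y)\mapsto\mathbf 1\{h(x)\ne y\}$ with $h\in\mathcal H$, which has VC dimension at most $d$. We use four standard facts.

**F1 (Relative deviations;** Boucheron et al., 2005, Theorem 5.1, integrated over the confidence level**).** Take $m\le n$ i.i.d. examples, with $n\ge d$, and let $m_h$ be the number of mistakes of $h$ on them. Then
$$
\zeta=\sup_{h\in\mathcal H}\max\{m\,\mathrm{err}(h)-2m_h,\ m_h-2m\,\mathrm{err}(h),\ 0\}
$$
satisfies $\|\zeta\|_2\lesssim dL$.

**F2 (Dependent sums;** Janson, 2004**).** Let $S$ be a sum of $n$ variables in $[0,1]$ whose dependency graph has closed neighbourhoods of size at most $K$. Then $\mathbb P(S\le\mathbb ES-t)\le e^{-2t^2/(Kn)}$.

**F3 (Covers;** Haussler, 1995**).** For $0<\eta\le1$, the class $\mathcal F$ contains an $\eta$-cover in $L^1(P)$ of log-cardinality $O(d\log(e/\eta))$.

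**F4 (Local maximal inequality;** van der Vaart and Wellner, 2011, Theorem 2.1, with F3**).** For $m$ i.i.d. examples and $0<\eta\le1$,
$$
\mathbb E\sup_{\substack{f,g\in\mathcal F\\P|f-g|\le\eta}}\Big|\sum_{i\le m}\big((f-g)(Z_i)-P(f-g)\big)\Big|
\lesssim\sqrt{m\eta d\log(e/\eta)}+d\log(e/\eta).
$$

For the realizable analysis, take $Z$, $A$ and $T$ independent, with $A$ drawn as in Algorithm 1 but *without* conditioning. Define

$$
h=h_{T\cap U(A)},\qquad f_v=h_{(T\cap U(A))\setminus\{v\}},\qquad g_v=h_{T\cap U(A\cup\{v\})}.
$$

Thus $f_v$ leaves out one point, and $g_v$ leaves out its whole guard band. Their voting errors at $v$ are

$$
q_v=\mathbb P_T\big(v\in M(f_v)\big),\qquad Q_v=\mathbb P_T\big(v\in M(g_v)\big).
$$

Both are functions of $(Z,A)$.

### 4.3 Lemma 1: A Deterministic Leave-One-Out Bound

**Lemma 1.** *For every realizable sample and every $A$,*
$$
\sum_{v\in U(A)}w_v\mathbf 1\{q_v\ge\tfrac14\}\le200\,d.
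$$

*Proof.* Let $R=\{v\in U(A):q_v\ge1/4\}$ and $\mu=w(R)/4$. The hypothesis $f_v$ does not depend on whether $v\in T$, and it equals $h$ when $v\notin T$. Hence $\mathbb P_T(v\in M(h))\ge\frac34\cdot\frac14$ for $v\in R$. Let $T'$ be an independent copy of $T$, and put $k=|T'\cap R\cap M(h)|$. Then $\mathbb Ek\ge3\mu/16$.

Condition on $I=(T\cup T')\cap R$. The elements of $I$ lie outside $T$ independently, each with probability at most $1/2$. Since $h$ is correct on $T\cap R$, the set $M(h)\cap I$ avoids $T$ and has exactly $k$ elements. It belongs to the family $\mathcal E=\{M(f)\cap I:f\in\mathcal H\}$. By Sauer's lemma,

$$
\mathbb E[2^k\mid I]\le\sum_{E\in\mathcal E}2^{|E|}\,\mathbb P(E\cap T=\emptyset\mid I)\le|\mathcal E|\le\big(e(1+|I|/d)\big)^d.
$$

Apply Jensen's inequality twice and use $\mathbb E|I|\le2\mu$. With $t=\mu/d$, this gives $3t/16\le\log_2(e(1+2t))$. The right side minus the left is concave, positive at $t=0$ and negative at $t=50$. So $t\le50$. ∎

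### 4.4 Lemma 2: The Product Remainder of a Guard Band

**Lemma 2.** *For every fixed $A$ and $v$,*
$$
\mathbb P_Z(Q_v\ge\tfrac12)\le\mathbb P_Z(q_v\ge\tfrac14)
+2\,\mathbb E_{Z,T}\Big[D^2\,\mathrm{err}(g_v)^2+\mathrm{err}(g_v)\,\big|M(g_v)\cap N^2[v]\big|\Big].
$$

*Proof.* Write $M=M(g_v)$.

**Step 1: A clique inequality.** For $B\subseteq V$, let $\pi(B)$ count the ordered pairs of distinct non-adjacent vertices in $B$. The vertices of $B$ that are adjacent to all other vertices of $B$ form a clique. At most $\pi(B)$ vertices remain, each of weight at most one. Hence

$$
w(B)\le1+\pi(B). \tag{6}
$$

Put $\rho_1=\pi(M\cap N[v])$ and $\rho_2=|M\cap(N^2[v]\setminus N[v])|$. Then $w(M\cap N^2[v])\le1+\rho_1+\rho_2$.

**Step 2: Restoring the band.** The training set of $f_v$ is that of $g_v$ together with a subset of $T\cap N^2[v]$. By (4), $f_v=g_v$ whenever $T$ avoids $M\cap N^2[v]$.

The hypothesis $g_v$ depends on $T$ only through $T\setminus N^2[v]$. Given that set, $T$ meets $M\cap N^2[v]$ with probability at most $(1+\rho_1+\rho_2)/4$. Therefore

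$$
q_v\ge\tfrac34Q_v-\tfrac14r_v,\qquad r_v=\mathbb E_T\big[\mathbf 1\{v\in M\}(\rho_1+\rho_2)\big].
$$

If $Q_v\ge1/2$ and $q_v<1/4$, then $r_v>1/2$. By Markov's inequality, this has probability at most $2\,\mathbb E_Zr_v$.

**Step 3: Independence.** Fix $T$. The hypothesis $g_v$ is independent of $Z_{N[v]}$, and two non-adjacent examples in $N[v]$ are independent of each other. Hence $\mathbb E_Z\rho_1\le D^2\,\mathbb E_Z\,\mathrm{err}(g_v)^2$.

Both $g_v$ and $\rho_2$ are functions of $Z_{V\setminus N[v]}$, which is independent of $Z_v$. Hence $\mathbb E_Z[\mathbf 1\{v\in M\}\rho_2]=\mathbb E_Z[\mathrm{err}(g_v)\rho_2]$. Averaging both relations over $T$ proves the lemma. ∎

### 4.5 Lemma 3: Deviations Under Lovász Weights

For a measurable $f$ with $|f|\le1$, put $\xi_v=\omega_v(f(Z_v)-Pf)$ and $S(f)=\sum_v\xi_v$.

**Lemma 3.** *Let $\mathcal G$ be a finite set of such functions, each of variance at most $\sigma^2$ under $P$. With $\ell=\log(2|\mathcal G|)$,*
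$$
\mathbb E\max_{f\in\mathcal G}|S(f)|\lesssim\sigma\sqrt{\vartheta\ell}+(nD^2\ell^2)^{1/3}+D\ell.
$$

Step 1 below is Lovász's tensor argument. Step 2 is a standard local-dependence expansion, whose conclusion also follows from cumulant bounds (Féray et al., 2016).

*Proof.* **Step 1: Variance.** Suppose that $\mathrm{Var}_Pf>0$. The standardised variables $u_v=(f(Z_v)-Pf)/\sqrt{\mathrm{Var}_Pf}$ form an orthonormal representation of $G$ in $L^2$. The vectors $u_v\otimes b_v$ are therefore orthonormal. For any unit vector $c$, Bessel's inequality for $c\otimes b$ gives $\sum_v\omega_v\langle c,u_v\rangle^2\le1$. By Cauchy–Schwarz, $\langle c,\sum_v\omega_vu_v\rangle\le\sqrt\vartheta$. Thus

$$
\mathrm{Var}\,S(f)\le\vartheta\,\mathrm{Var}_Pf. \tag{7}
$$

**Step 2: Exponential moments.** Write $S=S(f)$, $S_B=\sum_{u\in B}\xi_u$ and $\psi(\lambda)=\mathbb Ee^{\lambda S}$. Let $0\le\lambda\le1/D$. The variable $\xi_v$ is centred and independent of $S-S_{N[v]}$, so

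$$
\mathbb E[\xi_ve^{\lambda S}]=\mathbb E\big[\xi_v(1-e^{-\lambda S_{N[v]}})e^{\lambda S}\big]
=\lambda\sum_{u\in N[v]}\mathbb E[\xi_u\xi_ve^{\lambda S}]+O(\lambda^2D^2)\,\psi(\lambda).
$$

For $B=N[\{u,v\}]$, the variable $e^{\lambda(S-S_B)}$ is independent of $\xi_u\xi_v$. It differs from $e^{\lambda S}$ by a factor $1+O(\lambda D)$. Hence
$$
\mathbb E[\xi_u\xi_ve^{\lambda S}]=\big(\mathbb E[\xi_u\xi_v]+O(\lambda D)\big)\psi(\lambda).
$$
Summing gives $\psi'/\psi\le\lambda\,\mathrm{Var}\,S+C\lambda^2nD^2$. Integrating and using (7),
$$
\log\psi(\lambda)\le\lambda^2\vartheta\sigma^2/2+C\lambda^3nD^2.
$$

**Step 3: The maximum.** Apply this to $\pm f$ for each $f\in\mathcal G$. The expected maximum is at most $\ell/\lambda+\lambda\vartheta\sigma^2/2+C\lambda^2nD^2$. Choose
$$
\lambda=\min\big\{\sqrt{\ell/(\vartheta\sigma^2)},\ (\ell/(nD^2))^{1/3},\ 1/D\big\}.\qquad∎
$$

### 4.6 Proof of Theorem 1

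**Part (i), upper bound.** Fix $A$ and $v$. The vote $\hat h_{A,v}$ is independent of $Z_v$, and it can err at $Z_v$ only if $Q_v\ge1/2$. So $\mathbb E_Z\,\mathrm{err}(\hat h_{A,v})\le\mathbb P_Z(Q_v\ge1/2)$. By (5), the conditioning in Algorithm 1 costs a factor of at most two. By Lemmas 1 and 2, its risk is at most

$$
\frac2{\alpha^*}\sum_vw_v\,\mathbb P\big(v\in U(A),\,Q_v\ge\tfrac12\big)\le\frac2{\alpha^*}\,(200\,d+2\,\mathrm{Rem}),
$$

where
$$
\mathrm{Rem}=\sum_vw_v\,\mathbb E\Big[D^2\,\mathrm{err}(g_v)^2+\mathrm{err}(g_v)\,\big|M(g_v)\cap N^2[v]\big|\Big].
$$

The law of $A\cup\{v\}$ is that of $A$ given $v\in A$, an event of probability $w_v/(2D^2)$. On that event $g_v=h$. Also, each vertex lies in at most $D^2$ of the sets $N^2[v]$. Hence

$$
\begin{aligned}
\mathrm{Rem}&=2D^2\,\mathbb E\sum_{v\in A}\Big[D^2\,\mathrm{err}(h)^2+\mathrm{err}(h)\,\big|M(h)\cap N^2[v]\big|\Big]\\
&\le2D^4\,\mathbb E\big[n\,\mathrm{err}(h)^2+\mathrm{err}(h)\,|M(h)|\big].
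\end{aligned}
$$

Each term is a product of two errors, so crude bounds on the factors suffice. Appendix A.1 shows that

$$
\|\mathrm{err}(h)\|_2\lesssim D^2dL/n,\qquad\big\||M(h)|\big\|_2\lesssim D^2dL. \tag{8}
$$

By Cauchy–Schwarz, $\mathrm{Rem}\lesssim D^8d^2L^2/n$. Finally, $L^2d/n\lesssim(d/n)^{8/9}\le D^{-8}$ by A3. So $\mathrm{Rem}\lesssim d$.

**Part (i), lower bound.** We place the instance of Ehrenfeucht et al. (1989) on a fractional clique cover. Take a cover with $\sum_Ky_K\le\alpha^*$ and $\sum_{K\ni v}y_K=1$ for every $v$. Equality can be arranged by moving surplus weight from $K$ to $K\setminus\{v\}$. Let $x_0,\dots,x_{d-1}$ be shattered by $\mathcal H$, and put $t=\frac12\min\{1,(d-1)/\alpha^*\}$.

Give each clique with $y_K>0$ an exponential clock of rate $y_K$ and a uniform mark in $\{x_1,\dots,x_{d-1}\}$, all independently. Consider the first clock to ring among the cliques containing $v$. If it rings by time $t$, let $X_v$ be its mark. Otherwise let $X_v=x_0$.

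No clique meets two disjoint sets with no edge between them, so the required independence holds. Each $X_v$ has the same law, with mass $(1-e^{-t})/(d-1)$ at each $x_j$, $j\ge1$.

Choose a target in $\mathcal H$ whose labels on the shattered set are uniformly random. Each $x_j$ with $j\ge1$ appears in the sample with probability at most $t\alpha^*/(d-1)\le1/2$. When it does not appear, any learner mislabels it with probability $1/2$. So, on every graph,

$$
\mathcal R_{\rm real}\ge\frac{1-e^{-t}}4\ge\frac1{16}\min\Big\{1,\frac{d-1}{\alpha^*}\Big\}. \tag{9}
$$

Under A3 we have $d\le\alpha^*$, and $d-1\ge d/2$ gives the claim.

**Part (ii), upper bound.** The excess risk of the weighted minimiser is at most $(2/\vartheta)\sup_{f\in\mathcal F}|S(f)|$. Appendix A.2 chains Lemma 3 to obtain

$$
\mathbb E\sup_{f\in\mathcal F}|S(f)|\lesssim\sqrt{d\vartheta}. \tag{10}
$$

**Part (ii), lower bound.** Take a minimiser $(u_v),c$ in (2). We may assume that $\langle c,u_v\rangle=\vartheta^{-1/2}$ for every $v$. To arrange this, replace $u_v$ by $a_vu_v+\sqrt{1-a_v^2}\,e_v$, where $a_v=1/(\sqrt\vartheta\langle c,u_v\rangle)$ and the $e_v$ are new orthonormal directions. Say the vectors lie in $\mathbb R^k$.

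Put $r=\frac12\min\{1,\sqrt{d/\vartheta}\}$ and draw $\theta$ uniformly from $\{\pm r/\sqrt d\}^d$. Let $\Gamma$ be a $d\times k$ standard Gaussian matrix and let the $Y_v$ be independent uniform signs. Set

$$
W=\Gamma+\sqrt\vartheta\,\theta c^\top,\qquad X_v=Y_v\,Wu_v=Y_v(\theta+\Gamma u_v). \tag{11}
$$

For fixed $\theta$, the vectors $\Gamma u_v$ are jointly Gaussian and uncorrelated across non-adjacent vertices. So A1 holds, with $X\mid Y\sim\mathcal N(Y\theta,I_d)$.

Let $g\sim\mathcal N(0,I_d)$. Every classifier $f$ satisfies
$$
1-2\,\mathrm{err}(f)=\mathbb E\big[f(g)\,e^{-r^2/2}\sinh\langle\theta,g\rangle\big].
$$
A direct calculation gives
$$
\mathbb E\big(e^{-r^2/2}\sinh\langle\theta,g\rangle-\langle\theta,g\rangle\big)^2=\sinh(r^2)-r^2\le r^6/4.
$$
Hence, with $m_f=\mathbb E[f(g)g]$,

$$
\big|1-2\,\mathrm{err}(f)-\langle\theta,m_f\rangle\big|\le r^3/2. \tag{12}
$$

Always $\|m_f\|\le\sqrt{2/\pi}$. The halfspace with normal $\theta$ belongs to the class and has $\langle\theta,m_f\rangle=r\sqrt{2/\pi}$.

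Now reveal all of $W$ to the learner. The posterior of $\theta$ depends only on $Wc\sim\mathcal N(\sqrt\vartheta\,\theta,I_d)$. With $s=r\sqrt{\vartheta/d}\le1/2$,
$$
\mathbb E[\theta_j\mid W]=\frac r{\sqrt d}\tanh\big(s(Wc)_j\big),\qquad
\mathbb E\big\|\mathbb E[\theta\mid W]\big\|^2\le r^2s^2(1+s^2)\le\frac{5r^2}{16}.
$$
So every learner has $\mathbb E\langle\theta,m_{\hat h}\rangle\le\sqrt{2/\pi}\cdot\sqrt5\,r/4$. By (12), its expected excess risk is at least
$$
\frac r2\Big(\sqrt{2/\pi}\,\big(1-\sqrt5/4\big)-r^2\Big)\ge\frac r{20}.
$$
Under A3, $r=\frac12\sqrt{d/\vartheta}$. ∎

## 5 Analytic Stress Tests

### 5.1 Test 1: The Three Parameters Differ

For fixed $\Delta\ge3$ and large even $n$, there is a triangle-free $\Delta$-regular graph with $\alpha\lesssim n\log\Delta/\Delta$ and least eigenvalue at least $-3\sqrt\Delta$. Indeed, a random regular graph has these properties with probability bounded away from zero (Bollobás, 2001; Friedman, 2008).

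On this graph $\alpha^*\ge n/2$. The eigenvalue bound of Lovász (1979, Theorem 9) gives $\vartheta\le3n/\sqrt\Delta$.

For a matching lower bound, take the vectors used in (11). The neighbours of $v$ receive orthonormal vectors, so $\sum_{v'\sim v}|\langle u_{v'},u_v\rangle|\le\sqrt\Delta$. Hence $n^2/\vartheta\le\|\sum_vu_v\|^2\le n(1+\sqrt\Delta)$.

| Method | Effective sample size |
|---|---|
| Colouring, or keeping an independent set | $O(n\log\Delta/\Delta)$ |
| Optimal agnostic learning of halfspaces | $\Theta(n/\sqrt\Delta)$ |
| Optimal realizable learning | $\Theta(n)$ |

### 5.2 Test 2: VC Dimension Does Not Fix the Agnostic Rate

Let $\mathcal H$ consist of all labellings of a $d$-point domain, and use the weights $w$ from (1). Consider one of the $2d$ labelled points $z$, of mass $p$. Applying (6) in each neighbourhood gives

$$
\mathrm{Var}\sum_vw_v\mathbf 1\{Z_v=z\}\le\sum_vw_v\,\mathbb E\Big[\mathbf 1\{Z_v=z\}\,w\big(\{u\in N[v]:Z_u=z\}\big)\Big]\le\alpha^*(p+D^2p^2).
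$$

The weighted histogram therefore has expected $\ell_1$ error at most $(\sqrt{2d}+D)/\sqrt{\alpha^*}$. This also bounds the excess risk of its plug-in classifier.

So for $d\ge D^2$ this class has agnostic risk $O(\sqrt{d/\alpha^*})$. On the graph of Test 1, that is smaller by a factor of order $\Delta^{1/4}$ than the risk for halfspaces of the same VC dimension. The lower bound in Theorem 1(ii) thus cannot hold for every class.

### 5.3 Test 3: A Degree Condition Is Necessary

**Proposition 4.** *There is a sequence of graphs and classes with $n\ge dD/(4\log_2D)$ and $d/\alpha^*\le d/\vartheta\to0$, but $\mathcal R_{\rm agn}\ge\mathcal R_{\rm real}\ge3/8$.*

The graph comes from the orthogonality relation of a finite projective plane. Blasiak et al. (2013) use this relation for a similar separation in index coding.

*Proof.* Let $q\ge4$ be a power of two. On the vertex set $\mathbb F_q^2\setminus\{0\}$, declare $s$ and $s'$ *non-adjacent* when $s_1s_2'+s_2s_1'=1$. The non-neighbours of $s$ form a line of $q$ points that does not contain $s$. Two vertices have at most one common non-neighbour. Let $G$ be the disjoint union of $m\ge1$ copies of this graph. Then $n=m(q^2-1)$ and $D=q^2-q-1$.

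*The Lovász number.* Let $B$ be the non-adjacency matrix of one copy. Then $B^2=qI+J-\Pi$, where $J$ is the all-ones matrix and $\Pi\succeq0$ indicates proportional pairs. Hence every eigenvalue of $B$ is at least $-\sqrt q$. The matrix $n^{-1}J_m\otimes(I+B/\sqrt q)$ is positive semidefinite, has trace one and vanishes on the edges of $G$. By Lovász (1979, Theorem 4), $\vartheta$ is at least the sum of its entries, which is $m(1+\sqrt q)$.

*The sample.* In each copy, independently draw uniform vectors $a_0,a_1,a_2\in\mathbb F_q^{3m+1}$ and set $X_s=a_0+s_1a_1+s_2a_2$. Take two disjoint nonempty sets in one copy with no edge between them. One of them is a single point, and the other lies on a line missing that point. The value of a uniform affine function at a point is independent of its restriction to such a line. So A1 holds, with uniform marginals.

*The class.* Let $\mathcal H$ be the parities on $\mathbb F_q^{3m+1}\cong\mathbb F_2^d$, where $d=(3m+1)\log_2q\le4m\log_2D$. Then $n\ge dD/(4\log_2D)$, and $d/\vartheta\le4\log_2q/\sqrt q$ tends to zero as $q\to\infty$.

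The sample lies in an $\mathbb F_q$-subspace of dimension at most $3m$. A fresh point falls outside that subspace with probability at least $3/4$. Its label under a uniformly random parity is then independent of the data, so every learner has risk at least $3/8$. ∎

## 6 Discussion

### 6.1 Limitations

**The degree exponent.** We have not optimised the exponent 9 in A3. Proposition 4 shows that it cannot be smaller than 1. For dense graphs, we determine the rate only up to factors depending on the size of a finite class.

**Confidence and noise.** The results concern expected risk, so Markov's inequality gives the upper bounds at constant confidence. The optimal dependence on the confidence level remains open, as does the transition from $\alpha^*$ to $\vartheta$ as the noise level grows.

**Knowledge of the graph.** Both learners use $G$ to choose their weights, and we make no claim about running time. The proofs use exact independence across non-edges and do not cover dependence that merely decays with distance.

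### 6.2 Summary

A sparse dependency graph has two effective sample sizes. Realizable learning concerns rare mistakes, which cluster essentially only on cliques, and its effective sample size is $\alpha^*(G)$. Agnostic learning concerns Gaussian fluctuations, and its worst-case effective sample size is $\vartheta(G)$. Both can exceed the value certified by colouring by a factor polynomial in the degree.

## Appendix A: Proof Details

### A.1 The Crude Bounds (8)

The size of the training set $T\cap U(A)$ is a sum of $n$ indicators. By (3) and (5), its mean is at least $\alpha^*/8\ge n/(8D)$. The indicator of $u$ depends only on the coins drawn at $N^2[u]$. Joining vertices at distance at most four therefore gives a dependency graph with closed neighbourhoods of size at most $D^4$. By F2 and A3,
$$
\mathbb P\Big(|T\cap U(A)|<\frac n{16D}\Big)\le e^{-n/(128D^6)}\le e^{-n^{1/3}/128}\lesssim n^{-2}.
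$$

Outside this event, the training set contains an independent set of size $m\ge n/(16D^2)$, which can be chosen without looking at $Z$. The hypothesis $h$ makes no mistake on it, so $\mathrm{err}(h)\le\zeta/m$ in the notation of F1. This proves the first bound.

For the second, split $V$ into at most $D$ independent sets and apply F1 to each. This gives $|M(h)|\le2n\,\mathrm{err}(h)+\sum_i\zeta_i$, with at most $D$ terms in the sum and $\|\zeta_i\|_2\lesssim dL$. ∎

### A.2 The Chaining Bound (10)

Let $J\ge1$ be the least integer with $4^{-J}\le D^{-3}$, so that $J\lesssim\log(eD)$. For $0\le j\le J$, take a $4^{-j}$-cover of $\mathcal F$ from F3, with a single element when $j=0$. Let $\pi_jf$ be a nearest element of that cover to $f$. Write
$$
f=\pi_0f+\sum_{j=1}^J(\pi_jf-\pi_{j-1}f)+(f-\pi_Jf).
$$

By (7), the first term contributes at most $\sqrt\vartheta$.

At level $j$ there are at most $e^{Cdj}$ increments, each of variance at most $5\cdot4^{-j}$. By Lemma 3, all these levels together contribute at most a constant times
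$$
\sqrt{d\vartheta}+J^{5/3}(nD^2d^2)^{1/3}+J^2Dd.
$$

For the last term, split $V$ into at most $D$ independent sets, of sizes $n_i$. Since $\omega_v=\int_0^1\mathbf 1\{\omega_v>t\}\,dt$, the weighted sum over one such set is an average of unweighted i.i.d. sums of length at most $n_i$. By F4, the last term contributes at most a constant times
$$
\sum_i\Big(\sqrt{n_iD^{-3}dJ}+dJ\Big)\le\sqrt{ndJ/D^2}+DdJ.
$$

By (3) and A3, $n\le D\vartheta$ and $d/\vartheta\le D^{-8}$. Dividing the total by $\sqrt{d\vartheta}$ leaves at most a constant times
$$
1+J^{5/3}D^{-1/3}+J^2D^{-3}+\sqrt{J/D}\lesssim1.\qquad∎
$$

### A.3 Proof of Proposition 3

**Realizable case.** The lower bound follows from (9). For the upper bound, fix $f\in\mathcal H$. Call $v$ *exposed* if $v\in M(f)$ and $M(f)\subseteq N[v]$. The exposed vertices form a clique, so their total $w$-weight is at most one. By A1,
$$
\mathbb P(v\text{ is exposed})=\mathrm{err}(f)\,\mathbb P\big(M(f)\setminus N[v]=\emptyset\big)\ge\mathrm{err}(f)\,\mathbb P\big(M(f)=\emptyset\big).
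$$
Multiply by $w_v$ and sum over $v$. This gives $\mathrm{err}(f)\,\mathbb P(M(f)=\emptyset)\le1/\alpha^*$. Summing over $f$ bounds the risk of any learner that outputs a consistent member of $\mathcal H$.

**Agnostic case.** By (7), $\mathbb E\max_{f\in\mathcal F}|S(f)|\le\sqrt{|\mathcal H|\vartheta/4}$, which gives the upper bound.

For the lower bound, let every $X_v$ equal one point on which two hypotheses disagree. Take the matrix $W$ of (11) with a single row, $\theta=\pm r$ and $r=1/(2\sqrt\vartheta)$. Use the labels $\operatorname{sign}(Wu_v)$.

Let $\Phi$ be the standard normal distribution function. Since $Wc\sim\mathcal N(\pm\frac12,1)$ is sufficient, any learner predicts the wrong sign of $\theta$ with probability at least $\Phi(-\frac12)\ge0.3$. It then incurs excess risk $2\Phi(r)-1\ge0.7\,r$. The product is at least $1/(10\sqrt\vartheta)$. ∎
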